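# Predicting quantum channels over negatively associated distributions can take nearly exponentially many queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of learning $\rho\mapsto\mathrm{Tr}(\mathcal O\mathcal E[\rho])$ for an arbitrary $n$-qubit channel $\mathcal E$, on average over random inputs. Chen, de Dios Pont, Hsieh, Huang, Lange and Li solved it in time $n^{O(\log(1/\epsilon))}$ for independent, non-classical qubits, and asked what happens for negatively associated inputs.

We show that their guarantee can fail almost as badly as possible. Fix any single-qubit distribution $D$ under which $\mathrm{Tr}(Z\rho)$ is not constant, such as the Haar measure. We construct a distribution over product states, with all marginals equal to $D$ and with negatively associated $Z$-expectations, over which beating the trivial prediction by a constant takes $2^{n/\mathrm{polylog}(n)}$ queries. The construction uses a multiplicative cascade of rotations to store a bit in negatively associated variables so that it survives any prescribed constant level of noise. In the other direction, for inputs that encode bits in two noisy states, pairwise negative correlation that persists under conditioning restores the bound $n^{O(\log(1/\epsilon))}$.

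## 1 Introduction

How much independence does it take to predict an arbitrary quantum process? Huang, Chen and Preskill [HCP23] found that $\mathrm{Tr}(\mathcal O\mathcal E[\rho])$ can be learned efficiently for every channel $\mathcal E$ if the distribution of $\rho$ is invariant under single-qubit Clifford gates. Chen et al. [CDH+24] replaced this symmetry by independence. For qubits drawn independently from a fixed distribution on the Bloch sphere that is not supported on two antipodal points, they reach mean squared error $\epsilon$ in time $n^{O(\log(1/\epsilon))}$. They prove the same for bounded multilinear functions under product distributions on $[-(1-\eta),1-\eta]^n$.

They also show that some assumption on the dependence is needed, because a scaled error-correcting code gives an exponentially hard distribution. Among the intermediate cases they leave open is *negative association*, under which increasing functions of disjoint sets of variables are never positively correlated. This is a standard substitute for independence. It bounds the covariance matrix and gives Chernoff bounds, and it appears to forbid the redundancy that makes codes hard. This leads to the question:

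<p align="center"><i>Can arbitrary quantum dynamics be predicted efficiently over negatively associated inputs?</i></p>

The answer is no, for every nontrivial choice of marginal. Call $\alpha(\rho)=\mathrm{Tr}(Z\rho)$ the *height* of a single-qubit state.

**Theorem 1.1 (Hardness of predicting a channel).** *Let $D$ be a distribution over single-qubit states, pure or mixed, whose height has variance $\sigma^2>0$, and let $\kappa\in(0,1]$. There is $C=O(\kappa^{-2}\sigma^{-4})$ such that, for all sufficiently large $n$, some distribution $\mathcal D$ over product states $\rho_1\otimes\cdots\otimes\rho_n$ has the following properties.*

1. *Each $\rho_i$ has law $D$. Conditioned on all the other qubits, its law has density in $[1-\kappa,1+\kappa]$ with respect to $D$.*
2. *The heights $\alpha(\rho_1),\dots,\alpha(\rho_n)$ are negatively associated, and the qubits are independent given their heights.*
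3. *For every algorithm that knows $\mathcal D$ and makes at most $2^{n/(\log n)^C}$ queries, there is a channel $\mathcal E$ on which its hypothesis $h$ satisfies, with probability $1-o(1)$,*
$$\mathbb E_{\rho\sim\mathcal D}\big[(h(\rho)-\mathrm{Tr}(Z_1\mathcal E[\rho]))^2\big]\ge 1-o(1).$$

The hypothesis $h=0$ has error at most $1$, and $2^{O(n)}$ queries suffice for tomography. So the error bound is asymptotically optimal, and the exponent is optimal up to a polylogarithmic factor. After a change of basis, the theorem covers every $D$ other than a point mass. For example, every qubit can be exactly Haar random, and within one percent of Haar random given all the others.

The classical problem is equally hard, however far the inputs lie from the corners of the cube.

**Theorem 1.2 (Hardness of learning multilinear functions).** *For every $\eta\in(0,1)$ there is $C$ such that, for all sufficiently large $n$, some negatively associated, mean-zero distribution on $\{\pm(1-\eta)\}^n$ has the following property. Every algorithm that sees at most $2^{n/(\log n)^C}$ values of an unknown multilinear $f:[-1,1]^n\to[-1,1]$ has, for some $f$, mean squared error at least $1-o(1)$ with probability $1-o(1)$. Values are exact on $\{\pm(1-\eta)\}^n$ and rounded to $n^2$ bits elsewhere.*

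For comparison, the lower bound of [CDH+24] takes $\eta=0.1$ and a distribution in which each coordinate is determined by the others.

**Hiding a bit from increasing functions.** Both theorems come from one construction. A *$\lambda$-noisy copy* of $X\in\{\pm1\}^N$ is obtained by flipping each bit independently with probability $(1-\lambda)/2$.

**Theorem 1.3 (A robust hidden bit).** *There is an absolute constant $c>0$ with the following property. Let $\lambda\in(0,1]$ and $N=81^k$, with $k$ sufficiently large in terms of $\lambda$. There are a uniform sign $z$ and a jointly distributed $X\in\{\pm1\}^N$ such that $X$ is negatively associated, each $X_i$ is uniform, and $z$ can be recovered from a $\lambda$-noisy copy of $X$ with error probability at most $\exp(-N^{c\lambda^2})$.*

A $\lambda$-noisy copy can be simulated from a random $\lambda$ fraction of the coordinates. For small $\lambda$, many disjoint sets of coordinates therefore reveal $z$, and yet increasing functions of these sets must not be positively correlated.

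We generate $X$ from a perturbed Gaussian vector. We first show that weak negative correlations absorb any secret whose effect on increasing functions is smaller than that of shifting every coordinate by $N^{-1/2}$. The obvious such perturbation, a shift by $\pm N^{-1/2}$ in each coordinate, has only constant signal-to-noise ratio.

To do better, we build a nonnegative vector field $v$ that moves the Gaussian measure, to first order, exactly as the all-ones field $\mathbf 1$ does. Since $v\ge0$, attaching signs to its coordinates cannot increase its effect on an increasing function. However, $v$ is concentrated on a sparse, input-dependent set of coordinates. A decoder can learn a little about this set at each of logarithmically many scales, and these gains multiply to a power of $N$.

**Negative dependence that survives conditioning.** Call $X\in\{\pm1\}^n$ *conditionally negatively correlated* if any two coordinates have nonpositive covariance given any assignment, of positive probability, to any set of other coordinates. For noisy inputs this is enough.

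**Theorem 1.4 (Learning under conditional negative correlation).** *Let $\eta\in(0,1)$ and $\epsilon\in(0,1/2)$. Let $\rho_\pm=(1-\eta)\tau_\pm+\eta\tau_0$ be distinct, where $\tau_+,\tau_-,\tau_0$ are single-qubit states. Suppose the input is $\bigotimes_i\rho_{X_i}$, where $X$ is conditionally negatively correlated with unknown law. For every channel $\mathcal E$ and every $\|\mathcal O\|_{\rm op}\le1$, polynomial regression predicts $\mathrm{Tr}(\mathcal O\mathcal E[\rho])$ to expected squared error $\epsilon$ with time and sample complexity $n^{O(\log(1/\epsilon)/\eta^2)}$. The same holds for multilinear $f:[-1,1]^n\to[-1,1]$ on inputs $(1-\eta)X$.*

On $\{\pm(1-\eta)\}^n$, Theorems 1.2 and 1.4 classify all the notions of negative dependence surveyed in [GV18]. The strong Rayleigh property, stochastic covering, conditional negative association and negative regression each suffice for efficient learning. Negative association, negative cylinder dependence and pairwise negative correlation do not.

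We do not know whether the polylogarithmic factor in Theorem 1.1 can be removed for every $D$. Our proof of Theorem 1.4 does not cover pure input states.

**Organization.** Section 2 collects standard facts. Section 3 shows how a small secret can be absorbed. Section 4 proves Theorems 1.1–1.3, and Section 5 proves Theorem 1.4.

### 1.1 Related work

**Low-degree learning without independence.** The closest earlier lower bound is the code construction of [CDH+24]. Like it, and like the entropy bounds of [EIS23], our proof ends with a counting argument. The new part is the distribution. On the positive side, Chandrasekaran, Gaitonde, Moitra and Vasilyan [CGMV26] obtain low-degree approximations when every conditioning satisfies a Poincaré inequality for single-site dynamics, building on Klartag and Putterman [KP23]. Theorem 1.4 follows their strategy of revealing coordinates one at a time. It also uses the comparison of up and down walks from [KO20, AL20] and the spectral independence viewpoint of [ALO20]. We regard it as an adaptation of those methods.

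**Negative dependence.** Joag-Dev and Proschan [JP83] developed the basic theory of negative association, including the Gaussian case. Concentration of Lipschitz functions was proved under stronger conditions in [PP14, GV18]. Our hard instance does not rely on a failure of such concentration (Remark 4.5). Section 3 uses Lehmann's likelihood ratio criterion for quadrant dependence [Leh66].

**Monotone flows and cascades.** Our field was suggested by the bracketing rule of Greene and Kleitman [GK76], which moves between the middle layers of the cube by flipping a bit at an extremum of a random walk. Its product form is that of a Mandelbrot cascade [KP76]. We use no results from these two papers.

## 2 Preliminaries

### 2.1 Negative association and Gaussian vectors

Throughout, "increasing" means coordinatewise nondecreasing, and $|\cdot|$ applied to a vector is the Euclidean norm. A random vector $X$ is *negatively associated* (NA) if $\mathrm{Cov}(f(X),f'(X))\le0$ for all bounded increasing $f,f'$ that depend on disjoint sets of coordinates.

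**Fact 2.1.** *(a) A union of independent NA families is NA* [JP83]. *(b) Let $X\in\{\pm1\}^n$ be NA. Given $X$, let $\alpha_1,\dots,\alpha_n$ be independent real variables, where the law of $\alpha_i$ depends only on $X_i$ and is stochastically increasing in $X_i$. Then $(\alpha_i)$ is NA.*

For (b), write $\alpha_i$ as a function of $X_i$ and an independent seed that is increasing in $X_i$. Given the seeds, the covariance is nonpositive. The two conditional means depend on disjoint sets of seeds, so they are independent.

**Fact 2.2 (Covariance identity; see [HPS98]).** *Let $\omega,\omega'$ be independent standard Gaussian vectors and $\omega_t=t\omega+\sqrt{1-t^2}\,\omega'$. For $C^1$ functions $H,H'$ with bounded gradients,*
$$\mathrm{Cov}(H(\omega),H'(\omega))=\int_0^1\mathbb E\langle\nabla H(\omega),\nabla H'(\omega_t)\rangle\,dt .$$

The next fact is immediate from the formula for the Gaussian density.

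**Fact 2.3.** *If $\Sigma$ is obtained from $aI$ by halving one eigenvalue, the density of $\mathcal N(0,\Sigma)$ is at most $\sqrt2$ times that of $\mathcal N(0,aI)$.*

### 2.2 Access model

In Theorem 1.1 the learner may apply $\mathcal E$ adaptively to arbitrary inputs, with ancillas, quantum memory and unlimited computation. It outputs a function $h$ of the classical description of $\rho$. In Theorem 1.4 it only needs random inputs with their descriptions, and one measurement of $\mathcal O$ on each output, counted as one step.

### 2.3 A generalization bound

**Fact 2.4 ([GKKW02, Theorem 11.3]).** *Suppose the labels lie in $[-1,1]$ and have conditional mean $F$. Let $\mathcal V$ be a $K$-dimensional space of functions. Least squares over $\mathcal V$ on $M\ge2$ independent examples, clipped to $[-1,1]$, has expected squared error at most $O(K\log M/M)+8\inf_{p\in\mathcal V}\mathbb E(F-p)^2$.*

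## 3 Warm-up: absorbing a small secret

Let $G\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/(2N))$ in $\mathbb R^N$, and let $z$ be an independent uniform sign.

**Lemma 3.1.** *Let $A,A'$ be a partition of $[N]$ into nonempty sets. Let $F_\pm,F'_\pm:\mathbb R^N\to[0,1]$ be continuous and increasing, with $F_\pm$ depending only on the coordinates in $A$ and $F'_\pm$ only on those in $A'$. Suppose that for all $y$ and both signs $z$,*
$$F_{-z}(y)\le F_z(y+N^{-1/2}\mathbf 1),\tag{1}$$
*and likewise for $F'$. Then $\mathrm{Cov}(F_z(G),F'_z(G))\le0$.*

*Proof.* Put $u=(\sqrt{|A|/N},\sqrt{|A'|/N})$, a unit vector, and
$$S=\langle G,\mathbf 1_A\rangle/\sqrt{|A|},\qquad T=\langle G,\mathbf 1_{A'}\rangle/\sqrt{|A'|}.$$
The pair $(S,T)$ has covariance $\Sigma=I-uu^\top/2$, so $\Sigma^{-1}=I+uu^\top$. The pair $(S,T)$, the component of $G_A$ orthogonal to $\mathbf 1_A$, and the component of $G_{A'}$ orthogonal to $\mathbf 1_{A'}$ are independent.

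Averaging over the last two reduces the claim to $\mathrm{Cov}(\varphi_z(S),\varphi'_z(T))\le0$. Here $\varphi_\pm,\varphi'_\pm$ are continuous and increasing, with
$$\varphi_{-z}(s)\le\varphi_z(s+u_1),\qquad \varphi'_{-z}(t)\le\varphi'_z(t+u_2).$$

Write $\varphi_z=\int_0^1 1[\varphi_z>a]\,da$. For fixed $a$, the set $\{\varphi_z>a\}$ is a half-line $(s_z,\infty)$, and $s_z\le s_{-z}+u_1$. Either both endpoints are infinite and the indicator is constant, or both are finite and $|s_+-s_-|\le u_1$. The same holds for $\varphi'$. It therefore suffices to show
$$\mathrm{Cov}\big(1[S-s_z>0],\,1[T-t_z>0]\big)\le0\quad\text{when } |s_+-s_-|\le u_1,\ |t_+-t_-|\le u_2 .\tag{2}$$

Let $\delta=\frac12(s_+-s_-,\,t_+-t_-)$. Up to a translation and a constant factor, the density of $(S-s_z,T-t_z)$ is
$$p(x)=\exp(-\tfrac12x^\top\Sigma^{-1}x)\cosh\langle b,x\rangle,\qquad b=\Sigma^{-1}\delta=\delta+\langle u,\delta\rangle u .$$
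We have $|\delta_j|\le u_j/2$ and $|\langle u,\delta\rangle|\le1/2$, so $|b_j|\le u_j$. Hence
$$\partial_1\partial_2\log p=-u_1u_2+b_1b_2\,\mathrm{sech}^2\langle b,x\rangle\le0 .$$
The density thus satisfies $p(s,t)p(s',t')\le p(s,t')p(s',t)$ whenever $s>s'$ and $t>t'$. Integrating over $s>0>s'$ and $t>0>t'$ gives $P_{++}P_{--}\le P_{+-}P_{-+}$ for the four quadrant probabilities. This is (2). ∎

For example, if $\xi\in\{\pm1\}^N$, the lemma applies to increasing functions of $G+z\xi/(2\sqrt N)$. The two possible means are at distance $1$, so this vector reveals $z$ only with constant error. The next section drives the error to zero while keeping (1).

## 4 Hardness of predicting an unknown channel

We first deduce the lower bounds from the hidden bit.

*Proof of Theorems 1.1 and 1.2, using Theorem 1.3.* Let $\bar\alpha$ be the mean height under $D$, and put $\lambda=\kappa\sigma^2/4$. Take the least $N=81^k$ with $N^{c\lambda^2}\ge2\ln n$, and let $q=\lfloor n/N\rfloor$. Form $X\in\{\pm1\}^n$ from $q$ independent copies of the vector in Theorem 1.3, padded with independent uniform bits. Then $X$ is NA with uniform marginals. The vector of secrets $\mathbf z\in\{\pm1\}^q$ is uniform, and some map $\mathrm{Dec}$ recovers it from a $\lambda$-noisy copy of $X$ with error probability at most $q/n^2\le1/n$.

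*The distribution.* Given $X$, draw the $\rho_i$ independently, where $\rho_i$ has density
$$1+\tfrac\kappa2X_i\,(\alpha(\rho_i)-\bar\alpha)$$
with respect to $D$. Both possible densities lie in $[1-\kappa,1+\kappa]$, and they average to $1$. This gives property 1. They depend only on the height, and the height is stochastically larger when $X_i=1$. With Fact 2.1, this gives property 2.

*The channels.* For a table $s:\{\pm1\}^q\to\{\pm1\}$, the channel $\mathcal E_s$ acts as follows.

1. Measure $Z$ on every qubit, obtaining $o\in\{\pm1\}^n$.
2. Draw independent signs $B_i$ with means $(o_i-\bar\alpha)/2$.
3. Output $|00\cdots0\rangle$ if $s(\mathrm{Dec}(B))=1$, and $|10\cdots0\rangle$ otherwise.

Let $f_s(\rho)=\mathrm{Tr}(Z_1\mathcal E_s[\rho])=\mathbb E[s(\mathrm{Dec}(B))\mid\rho]$. For $\rho\sim\mathcal D$, the $B_i$ are independent given $(X,\mathbf z)$, with means $\lambda X_i$. So $B$ is a $\lambda$-noisy copy of $X$, and Jensen's inequality gives
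$$\mathbb E\,(f_s(\rho)-s(\mathbf z))^2\le4/n.\tag{3}$$

*Counting.* Choose $s$ uniformly at random. We may assume $|h|\le1$, since clipping only reduces the error. For a fixed $h$,
$$\mathbb E\,(h(\rho)-s(\mathbf z))^2\ge1-2\cdot2^{-q}\sum_{\mathbf z}s(\mathbf z)\,\mathbb E[h(\rho)\mid \mathbf z].$$
By Hoeffding's inequality, the right side is at least $1-2/n$ except with probability $\exp(-2^q/(2n^2))$ over $s$. When it is, (3) and the triangle inequality give $\mathbb E(h-f_s)^2\ge1-o(1)$.

A use of $\mathcal E_s$ consists of a measurement that does not depend on $s$, one classical look-up in $s$, and a state preparation. A classical randomized procedure can therefore reproduce the output distribution of a $T$-query learner with $T$ look-ups.

More generally, consider any classical procedure that receives $T$ answers, each from a set of size at most $2^{n^3}$. Once its randomness is fixed, it has at most $2^{n^3T}$ possible outputs. If $T\le2^{q/2}$, a union bound shows that with probability $1-o(1)$ over $s$, all of them have error at least $1-o(1)$. Averaging over the randomness, some fixed $s$ defeats the learner with probability $1-o(1)$. Finally, $q/2\ge n/(\log n)^C$ for $C=1+1/(c\lambda^2)$ and large $n$. This proves Theorem 1.1.

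For Theorem 1.2, take $\kappa=1$ and let $D$ be uniform on the two states $(I\pm(1-\eta)Z)/2$. As a function of the heights,
$$f_s(\alpha)=\sum_{b\in\{\pm1\}^n}s(\mathrm{Dec}(b))\prod_i\frac{1+b_i\alpha_i/2}{2},$$
which is multilinear and bounded by $1$ on $[-1,1]^n$. Its value at a point $(1-\eta)x$ with $x\in\{\pm1\}^n$ is determined by the sums of $s\circ\mathrm{Dec}$ over the $n+1$ Hamming spheres around $x$. It thus has at most $(2^{n+1}+1)^{n+1}\le2^{n^3}$ possible values, and the same count applies. ∎

The rest of this section proves Theorem 1.3. We construct the field, check negative association, and then analyze decoding.

### 4.1 A cascade of rotations

Let $m=3^k$. Index the coordinates of $\mathbb R^m$ by words in $\mathbb Z_3^k$, viewed as the leaves of a ternary tree. For a word $u$ of length at most $k$, let $L_u$ be the set of leaves with prefix $u$, and let $e_u=\mathbf 1_{L_u}/\sqrt{|L_u|}$. For an internal node $u$, let $\Pi_u$ be the orthogonal projection onto the plane
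$$V_u=\{t_0e_{u0}+t_1e_{u1}+t_2e_{u2}:\ t_0+t_1+t_2=0\}.$$
These planes are mutually orthogonal and span $\mathbf 1^\perp$. For $j\in\mathbb Z_3$, define
$$d_{uj}(x)=\langle e_{u(j+1)}-e_{u(j-1)},x\rangle,\qquad g_{uj}(x)=d_{uj}(x)\,e^{-|\Pi_ux|^2/2}.$$
Both depend only on $\Pi_ux$. The field $v:\mathbb R^m\to\mathbb R^m$ is
$$v_i(x)=\prod_{\ell=1}^k\big(1+g_{i_1\cdots i_\ell}(x)\big).$$

Let $\Gamma\sim\mathcal N(0,I-\mathbf 1\mathbf 1^\top/m)$. The projections $\Pi_u\Gamma$ are independent standard Gaussians in their planes.

**Lemma 4.1.** *We have $v_i>0$, $\sum_iv_i=m$ and $|\nabla v_i|\le m$ everywhere. Moreover, every bounded $C^1$ function $H$ with bounded gradient satisfies*
$$\mathbb E\langle\nabla H(\Gamma),v(\Gamma)\rangle=\mathbb E\langle\nabla H(\Gamma),\mathbf 1\rangle.\tag{4}$$

*Proof.* With $w=\Pi_ux$, we have $|g_{uj}|\le\sqrt2\,|w|e^{-|w|^2/2}<1$, so $v_i>0$. Also,
$$|\nabla g_{uj}|\le\sqrt2\,e^{-|w|^2/2}\max\{1,|w|^2-1\}\le\sqrt2 .$$
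The gradients of the $k$ factors of $v_i$ are orthogonal, so $|\nabla v_i|\le2^{k-1}\sqrt{2k}\le3^k$.

Let $p_u$ be the product of the factors $1+g$ over the nonempty prefixes of $u$, including $u$ itself. Let $R_u=\sum_je_{uj}(e_{u(j+1)}-e_{u(j-1)})^\top$. This matrix is antisymmetric, vanishes on $V_u^\perp$, and has range $V_u$. Telescoping the product that defines $v_i$ gives
$$v(x)-\mathbf 1=\sum_{u\text{ internal}}p_u(x)\sum_jg_{uj}(x)\mathbf 1_{L_{uj}}=\sum_{u\text{ internal}}\sqrt{|L_u|/3}\;p_u(x)\,e^{-|\Pi_ux|^2/2}R_u\Pi_ux .$$
Each term is orthogonal to $\mathbf 1$, so $\sum_iv_i=m$.

To prove (4), fix $u$ and condition on all components of $\Gamma$ except $w=\Pi_u\Gamma$. This fixes $p_u$, which depends only on the planes of the strict ancestors of $u$. By antisymmetry, the field $w\mapsto e^{-|w|^2/2}R_uw$ on $V_u$ is orthogonal to $w$ and has divergence zero. Gaussian integration by parts then shows that its inner product with $\nabla H$ has mean zero. Summing over $u$ gives (4). ∎

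We also need a symmetry. Fix a leaf $i$, and let $uj$ be its prefix of length $\ell$. Write $d_\ell=d_{uj}$ and $\Pi_\ell=\Pi_u$, and call $L_{u(j+1)}$ and $L_{u(j-1)}$ the *side branches* at level $\ell$. The $2k$ side branches and $\{i\}$ partition the leaves.

> **(S)** Exchanging the two side branches at level $\ell$ negates $d_\ell(x)$. It preserves $x_i$, every other $d_{\ell'}(x)$, and every $|\Pi_{\ell'}x|$.

### 4.2 The distribution is negatively associated

Set
$$N=m^4,\qquad r=m^3,\qquad\theta=\frac1{4\sqrt N}=\frac1{4m^2},$$
and split $[N]$ into $r$ blocks of size $m$. Fix $\xi\in\{\pm1\}^m$, to be chosen in Section 4.3. Take $G$ and $z$ as in Section 3, and independently of them take independent copies $\Gamma^1,\dots,\Gamma^r$ of $\Gamma$. With $\circ$ denoting the entrywise product, define
$$Y=G+\big(\Gamma^a+\theta z\,\xi\circ v(\Gamma^a)\big)_{a=1}^r .$$
Given $(Y,z)$, let the $X_i$ be independent signs with means $\tanh Y_i$.

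**Lemma 4.2.** *For every $\xi$, the vector $X$ is NA and has uniform marginals.*

*Proof.* Fix a leaf $i$. Negating $\Gamma$ and exchanging the side branches at every level preserves the law of $\Gamma$. By (S), this negates $\Gamma_i$ and preserves $v_i(\Gamma)$. Negating $z$ and $G$ as well shows that each coordinate of $Y$ is symmetric. So the marginals are uniform.

Now let $f,f'$ be increasing $[0,1]$-valued functions of complementary nonempty sets $A,A'$ of bits. Put $\tilde f(y)=\mathbb E[f(X)\mid Y=y]$, and define $\tilde f'$ in the same way. These are smooth increasing functions of $y_A$ and $y_{A'}$, and
$$\mathrm{Cov}(f(X),f'(X))=\mathrm{Cov}(\tilde f(Y),\tilde f'(Y)).$$
We split this covariance by conditioning on $(G,z)$.

*The conditional covariance.* Write each $\Gamma^a$ as the projection onto $\mathbf 1^\perp$ of one block of a standard Gaussian $\omega\in\mathbb R^N$. Then $Y=G+\Phi(\omega)$, where $\Phi$ depends on $z$. If $i,j$ lie in different blocks, $\nabla\Phi_i$ and $\nabla\Phi_j$ have disjoint supports. If $i\ne j$ lie in the same block, Lemma 4.1 gives, for all $\omega,\omega'$,
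$$\langle\nabla\Phi_i(\omega),\nabla\Phi_j(\omega')\rangle\le-\frac1m+2\theta m+\theta^2m^2<0 .$$
Since $\tilde f$ and $\tilde f'$ are increasing in disjoint sets of coordinates, the chain rule and Fact 2.2 give $\mathrm{Cov}(\tilde f(Y),\tilde f'(Y)\mid G,z)\le0$.

*The conditional means.* For $t\in[-1,1]$, put
$$F_t(y)=\mathbb E\,\tilde f\big(y+(\Gamma^a+\theta t\,\xi\circ v(\Gamma^a))_a\big),$$
and define $F'_t$ from $\tilde f'$. By Lemma 3.1, it remains to verify (1). We do so for $F$; the argument for $F'$ is identical.

The derivative $\partial_i\tilde f$ is a nonnegative combination of the products $\mathrm{sech}^2(y_i)\prod_{j\ne i}(1\pm\tanh y_j)$. The logarithm of each factor is $2$-Lipschitz, so
$$0\le\partial_i\tilde f(y')\le e^{2\|y-y'\|_1}\,\partial_i\tilde f(y).\tag{5}$$
Consider the contribution of one block to $\partial_tF_t(y)$. Condition on the other blocks, and let $H$ be the resulting function of this block, with the shift $y$ included. Write $\Gamma_t=\Gamma+\theta t\,\xi\circ v(\Gamma)$, so that $\|\Gamma_t-\Gamma\|_1\le\theta m$. Using $v\ge0$, then (5), (4), and (5) again,
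$$\begin{aligned}\big|\mathbb E\langle\nabla H(\Gamma_t),\xi\circ v(\Gamma)\rangle\big|&\le\mathbb E\langle\nabla H(\Gamma_t),v(\Gamma)\rangle\\&\le e^{2\theta m}\,\mathbb E\langle\nabla H(\Gamma),v(\Gamma)\rangle\\&=e^{2\theta m}\,\mathbb E\langle\nabla H(\Gamma),\mathbf 1\rangle\\&\le e^{4\theta m}\,\mathbb E\langle\nabla H(\Gamma_t),\mathbf 1\rangle .\end{aligned}$$
Here $e^{4\theta m}=e^{1/m}\le2$. Summing over the blocks yields
$$|\partial_tF_t(y)|\le2\theta\,\langle\nabla F_t(y),\mathbf 1\rangle .$$
For either sign $z$, the function $s\mapsto F_{(s-1)z}(y+2\theta s\mathbf 1)$ is therefore increasing on $[0,2]$. Comparing its endpoints gives (1), because $4\theta=N^{-1/2}$. ∎

### 4.3 The secret survives noise

Let $B$ be a $\lambda$-noisy copy of $X$. Given $Y$, its bits are independent with means $\lambda\tanh Y_i$. By Fact 2.3, we may replace $G$ by a standard Gaussian at the cost of a factor $\sqrt2$ in the error probability of any decoder.

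After this replacement, the blocks of $B$ are independent given $z$. Each has law $P_{\theta z}$, where
$$P_t(b)=\mathbb E\,\pi_b\big(y+t\,\xi\circ v(\Gamma)\big),\qquad\pi_b(x)=\prod_{i}\frac{1+\lambda b_i\tanh x_i}{2},\qquad y=\Gamma+G^\circ,$$
and $G^\circ$ is an independent standard Gaussian in $\mathbb R^m$. Let
$$\mathcal I(\xi)=\sum_b\dot P_0(b)^2/P_0(b)$$
be the Fisher information at $t=0$, where a dot denotes $d/dt$. With $\mathbf 1$ in place of $v$, this would be at most $m$. The cascade gains a power of $m$.

**Lemma 4.3.** *There is an absolute constant $c_2>0$ such that, for every $\lambda\in(0,1]$, some $\xi$ satisfies $\mathcal I(\xi)\ge\lambda^2m^{1+c_2\lambda^2}/80$.*

*Proof.* We have $\dot P_0=\sum_i\xi_iQ_i$, where $Q_i(b)=\mathbb E[v_i(\Gamma)\,\partial_i\pi_b(y)]$. Neither $Q_i$ nor $P_0$ depends on $\xi$. The average of $\mathcal I(\xi)$ over uniform $\xi$ is therefore $\sum_i\mathcal I_i$, where $\mathcal I_i=\sum_bQ_i(b)^2/P_0(b)$. It suffices to bound each $\mathcal I_i$ from below.

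Fix $i$. For $\beta\in(0,1]$ to be chosen, let $\psi(b)=\prod_{\ell=1}^k(1+\beta d_\ell(b))$. Its factors involve disjoint sets of variables, and none involves $b_i$. By Cauchy–Schwarz,
$$\mathcal I_i\ge\frac{M^2}{\mathbb E_{P_0}\psi^2},\qquad M=\sum_bQ_i(b)\,b_i\psi(b).\tag{6}$$

*The denominator.* The vector $y$ has covariance $2I-\mathbf 1\mathbf 1^\top/m$. If its covariance were $2I$, the bits would be independent and uniform, and the $d_\ell(b)$ would be independent with mean $0$ and variance $2$. By Fact 2.3,
$$\mathbb E_{P_0}\psi^2\le\sqrt2\,(1+2\beta^2)^k\le\sqrt2\,e^{2\beta^2k}.\tag{7}$$

*The numerator.* Since $b_i\psi(b)$ is multilinear,
$$M=\lambda\,\mathbb E\Big[v_i(\Gamma)\,\mathrm{sech}^2(y_i)\prod_\ell\big(1+\beta\lambda\,d_\ell(\tanh y)\big)\Big],$$
where $\tanh$ acts entrywise. Given $y$, the vectors $\Pi_\ell\Gamma$ are independent planar Gaussians with means $\Pi_\ell y/2$ and covariance $I/2$. A Gaussian integral gives
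$$\mathbb E[v_i(\Gamma)\mid y]=\prod_\ell(1+\tilde g_\ell),\qquad\tilde g_\ell=\tfrac29\,d_\ell(y)\,e^{-|\Pi_\ell y|^2/12}.$$
The law of $y$ is exchangeable. By (S), exchanging the side branches at level $\ell$ negates both $\tilde g_\ell$ and $d_\ell(\tanh y)$ and leaves the other factors unchanged. Averaging over all combinations of these exchanges gives
$$M=\lambda\,\mathbb E\Big[\mathrm{sech}^2(y_i)\prod_\ell\big(1+\beta\lambda\,\tilde g_\ell\,d_\ell(\tanh y)\big)\Big].$$

Let $a_\ell^\pm=\langle e_{u(j\pm1)},y\rangle$ be the normalized sums over the side branches at level $\ell$, so that $d_\ell(y)=a_\ell^+-a_\ell^-$. These branches have size $m_\ell=3^{k-\ell}$. Condition on $y_i$ and all the $a_\ell^\pm$. This determines every $\tilde g_\ell$, and it makes the restrictions of $y$ to the different side branches independent. A coordinate in a branch with normalized sum $a$ is distributed as $a/\sqrt{m_\ell}+\zeta$, where $\zeta\sim\mathcal N(0,2-2/m_\ell)$. Hence
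$$M=\lambda\,\mathbb E\Big[\mathrm{sech}^2(y_i)\prod_\ell(1+\beta\lambda U_\ell)\Big],$$
where
$$U_\ell=\tilde g_\ell\cdot\big(H_\ell(a^+_\ell)-H_\ell(a^-_\ell)\big),\qquad H_\ell(a)=\sqrt{m_\ell}\;\mathbb E\tanh(a/\sqrt{m_\ell}+\zeta).$$

The derivative of $H_\ell$ lies in $(0,1]$. It follows that
$$0\le U_\ell\le\tfrac49|\Pi_\ell y|^2e^{-|\Pi_\ell y|^2/12}\le2 .$$
On $[-2,2]$ this derivative is at least $\frac12\mathrm{sech}^2(4)$, since $\Pr[|\zeta|\le2]\ge1/2$. The triple $(a_\ell^+,a_\ell^-,\langle e_{uj},y\rangle)$ is a centered Gaussian with covariance between $I$ and $2I$. It therefore lies in $[1,2]\times[-2,-1]\times[-1,1]$ with probability at least a positive absolute constant. On that event $U_\ell$ is also at least a positive absolute constant. So $\mathbb EU_\ell\ge c_1$ for an absolute $c_1\in(0,2]$.

We have $\log(1+x)\ge x/2$ on $[0,2]$, and $\mathbb E\log\mathrm{sech}^2(y_i)\ge-\mathbb Ey_i^2\ge-2$. Jensen's inequality now gives
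$$M\ge\lambda\exp(-2+\beta\lambda c_1k/2).\tag{8}$$
Take $\beta=c_1\lambda/4$. By (6), (7) and (8),
$$\mathcal I_i\ge\frac{\lambda^2}{\sqrt2\,e^4}\exp(c_1^2\lambda^2k/8).$$
This proves the lemma with $c_2=c_1^2/(8\ln3)$. ∎

It remains to pass from Fisher information to an error probability.

**Lemma 4.4.** *If $\mathcal I=\mathcal I(\xi)\ge4$, then $z$ can be recovered from $B$ with error probability at most $\exp(-\mathcal I/(256m))$.*

*Proof.* The first two derivatives of each factor of $\pi_b$ are at most $2$ and $4$ times that factor in absolute value. Since $\|v\|_1=m$, we get $|\dot P_t|\le2mP_t$ and $|\ddot P_t|\le4m^2P_t$. In particular, $P_t\le2P_0$ for $|t|\le\theta$. By Taylor's theorem,
$$|P_\theta-P_{-\theta}-2\theta\dot P_0|\le8\theta^2m^2P_0=2\theta P_0 .$$
The $L^2(P_0)$ norm of $(P_\theta-P_{-\theta})/P_0$ is thus at least $2\theta(\sqrt{\mathcal I}-1)\ge\theta\sqrt{\mathcal I}$. As $(\sqrt{P_\theta}+\sqrt{P_{-\theta}})^2\le8P_0$, we obtain
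$$\sum_b\sqrt{P_\theta(b) P_{-\theta}(b)}=1-\frac12\sum_b\Big(\sqrt{P_\theta(b)}-\sqrt{P_{-\theta}(b)}\Big)^2\le1-\frac{\theta^2\mathcal I}{16}.$$
The likelihood ratio test on $r$ independent blocks therefore errs with probability at most $\frac12\exp(-r\theta^2\mathcal I/16)$. Now use $r\theta^2=1/(16m)$, and multiply by $\sqrt2$ to return to the original $G$. ∎

*Proof of Theorem 1.3.* Choose $\xi$ by Lemma 4.3. Lemma 4.2 gives negative association and uniform marginals. For large $k$, Lemma 4.4 bounds the error by $\exp(-\lambda^2m^{c_2\lambda^2}/20480)$. Since $N=m^4$, this is at most $\exp(-N^{c\lambda^2})$ with $c=c_2/8$ once $k$ is large enough. ∎

**Remark 4.5 (Concentration does not help).** The $n$ bits $X$ used to prove Theorem 1.1 satisfy $\Pr[|f(X)-\mathbb Ef(X)|>t]\le2e^{-\Omega(t^2/n)}$ for every $f$ that is $1$-Lipschitz in Hamming distance. Given $Y$, this is McDiarmid's inequality. Given the secrets, $\mathbb E[f\mid Y]$ is an $O(\sqrt n)$-Lipschitz function of a standard Gaussian vector. Each of the at most $n/N$ secrets moves $Y$ by $2\theta N=\sqrt N/2$ in $\ell_1$. Each of these three stages is therefore sub-Gaussian with variance proxy $O(n)$.

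## 5 Upper bounds

Throughout this section $X$ is conditionally negatively correlated, and $\|\varphi\|^2=\mathbb E\varphi(X)^2$. We show that erasing coordinates destroys any function that is orthogonal to the low-degree polynomials.

**Lemma 5.1.** *Let $d\ge1$, and let $\varphi$ be orthogonal to all polynomials of degree less than $d$ under the law of $X$. Put $\varphi_S=\mathbb E[\varphi\mid X_S]$ and $E_j=\mathbb E\varphi_S^2$, where $S$ is an independent uniform set of size $j$. Then for $0\le t\le n$,*
$$E_{n-t}\le\exp\Big(-\frac{d\,t(t-1)}{2n^2}\Big)\|\varphi\|^2 .$$

*Proof.* The sequence $E_j$ is increasing, vanishes for $j<d$, and ends at $E_n=\|\varphi\|^2$. We may assume $E_n>0$.

Fix $1\le j<n$ and a set $R$ of size $j-1$, and condition on $X_R$. For $a\notin R$, the function $u_a=\varphi_{R\cup a}-\varphi_R$ is a centered function of the single bit $X_a$. So $u_a=\pm\tilde u_a$ with $\tilde u_a$ increasing, and $\mathbb E\tilde u_a\tilde u_b\le0$ for $a\ne b$. Therefore
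$$\sum_{a\ne b}\mathbb Eu_au_b\le-\sum_{a\ne b}\mathbb E\tilde u_a\tilde u_b=\sum_a\mathbb Eu_a^2-\mathbb E\Big(\sum_a\tilde u_a\Big)^2\le\sum_a\mathbb Eu_a^2 .$$
Averaging over $R$, $X_R$ and distinct $a,b\notin R$ gives
$$\mathbb E[\varphi_{R\cup a}\varphi_{R\cup b}]\le E_{j-1}+\frac{E_j-E_{j-1}}{n-j}.$$

For a uniform set $T$ of size $j+1$, let $W=\frac1{j+1}\sum_{a\in T}\varphi_{T\setminus a}$. Then $\mathbb E[W\varphi_T]=E_j$, and the last bound gives
$$\mathbb EW^2\le E_j-\frac j{j+1}\cdot\frac{n-j-1}{n-j}\,(E_j-E_{j-1}).$$
By Cauchy–Schwarz, $E_j^2\le E_{j+1}\,\mathbb EW^2$. Whenever $E_j>0$, the quantities $\gamma_j=1-E_{j-1}/E_j$ thus satisfy
$$\gamma_{j+1}\ge\frac j{j+1}\cdot\frac{n-j-1}{n-j}\,\gamma_j .$$
The first index $j_0$ with $E_{j_0}>0$ has $j_0\ge d$ and $\gamma_{j_0}=1$. Telescoping gives $\gamma_j\ge d(n-j)/n^2$ for $j\ge j_0$. Hence $E_{j-1}\le e^{-d(n-j)/n^2}E_j$ for all $1\le j\le n$. Multiplying these bounds over $j>n-t$ proves the lemma. ∎

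*Proof of Theorem 1.4.* Let $S$ contain each coordinate independently with probability $1-\eta$. In both settings the target has the form $F(x)=\mathbb E_S\,g_S(x_S)$ with $|g_S|\le1$. For a channel, $g_S$ is the expectation of $\mathcal O$ when the input has $\tau_{x_i}$ on $S$ and $\tau_0$ elsewhere. For a multilinear function, $g_S(x_S)=f(x_S,0)$.

Let $\varphi$ be $F$ minus its orthogonal projection onto the polynomials of degree less than $d$. We claim that
$$\|\varphi\|^2\le2e^{-\eta^2d/16}.\tag{9}$$
If $d>n$, then $\varphi=0$. If $d\le n$ and $\eta n<4$, the right side exceeds $1\ge\|\varphi\|^2$. In the remaining case, let $t=n-|S|\sim\mathrm{Bin}(n,\eta)$. Then
$$\|\varphi\|^2=\mathbb E[\varphi F]=\mathbb E[\varphi_S\,g_S]\le(\mathbb E_tE_{n-t})^{1/2}.$$
Lemma 5.1 gives $\|\varphi\|^2\le\mathbb E_t\exp(-dt(t-1)/(2n^2))$. By the Chernoff bound, $t<\eta n/2$ with probability at most $e^{-\eta n/8}\le e^{-\eta^2d/16}$. Otherwise $t(t-1)\ge\eta^2n^2/8$. This proves (9).

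Take $d=O(\log(1/\epsilon)/\eta^2)$ so that the right side of (9) is at most $\epsilon/16$. The learner reads $X$ from the description of the input, and its label lies in $[-1,1]$ with mean $F(X)$. Fact 2.4, applied to the polynomials of degree less than $d$, completes the proof. ∎
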